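\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Sharp Subadditivity of Rényi Entropy on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rényi entropy is known to be subadditive on the majorization lattice: if finitely many distributions have entropies $h_1\ge h_2\ge\cdots\ge h_m$, then their greatest lower bound has entropy at most $h_1+\cdots+h_m$. For every order $\alpha\in(1,\infty)$, we replace this sum by $h_1+h_2/\alpha$ plus an explicit constant that depends only on $\alpha$. Over alphabets of unrestricted size, the new bound is optimal up to an additive constant. For $\alpha\ge2$, our constant is below $0.28$ nats and is the best possible. For every $\alpha\in(1,\infty)$, we also find the best constant for families of arbitrary size in the limit $h_2\to\infty$. It vanishes exactly when $\alpha\ge2$. For $\alpha\in(1,\infty)$, we further prove a converse to supermodularity: the subadditivity gap of a pair is at least the min-entropy of its least upper bound, minus a sharp constant. For $\alpha\in(0,1]$, we show that the known subadditivity of Tsallis entropy is already optimal over unrestricted alphabets.
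\end{abstract}

\section{Introduction}

Majorization orders probability mass functions (PMFs) by how concentrated they are~\cite{hlp,marshall}. On sorted PMFs, this order is a lattice~\cite{bapat,cv}, so every finite family has a greatest lower bound (glb) and a least upper bound (lub). The glb describes the optimal common resource in majorization-based resource theories~\cite{bosyk}. Its entropy also approximates the smallest joint entropy of a coupling of the family~\cite{cgv,li}. In both settings, one would like to know how large this entropy can be when the entropies of the members are given.
\smallbreak
Cicalese and Vaccaro~\cite{cv} proved that Shannon entropy is subadditive and supermodular on the lattice. Yadav and Shkel~\cite{ys} extended subadditivity to Rényi entropy of every order $\alpha\in[0,\infty]$:
\begin{align}\label{eq:old}
H_\alpha\Big(\bigwedge_{i=1}^m\bp_i\Big)\le\sum_{i=1}^mH_\alpha(\bp_i).
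\end{align}
They also proved supermodularity of $H_\alpha$ for $\alpha\in\{0\}\cup[1,\infty]$, and both properties for Tsallis entropy. Bruno and Vaccaro~\cite{bv} treated Sharma--Mittal entropies. Stévins, Jabbour, Deside and Cerf~\cite{sjdc} derived such inequalities from majorization relations between direct sums. They also added divergence-type correction terms, whose evaluation requires the glb itself. Hariharan, Krishnan and Deshpande~\cite{hkd} found the equality cases of supermodularity for $\alpha\in(1,\infty)$. To our knowledge, the best bound in terms of the individual entropies has not been determined. We show that for $\alpha>1$ it is far smaller than the sum in~\eqref{eq:old}, unless the entropies are small.

\subsection{Our Contributions}
Let $h_1\ge\cdots\ge h_m$ be upper bounds on the entropies of $m\ge2$ PMFs. Our inequalities hold for every alphabet size. All optimality statements allow the alphabet to be arbitrarily large.
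\smallbreak
\noindent$\bullet$ \textbf{Sharp subadditivity.} For $1<\alpha<\infty$, the entropy of the glb is at most
\[
h_1+\frac{h_2}{\alpha}+D_\alpha+c_\alpha
\]
(Theorem~\ref{thm:main}). The constants are explicit, $c_\alpha<0.28$, and $D_\alpha=0$ for $\alpha\ge2$. The term $D_\alpha$ is not needed when $m=2$, and $c_\alpha$ can be replaced by $o(1)$ as $h_2\to\infty$.
\smallbreak
\noindent$\bullet$ \textbf{Optimality, and a transition at order two.} The main term $h_1+h_2/\alpha$ can be approached to within $\log2$ for all $h_1,\dots,h_m$. For $\alpha\ge2$, the constant $c_\alpha$ cannot be reduced. For $1<\alpha<2$, the constant $D_\alpha$ is positive, and it is the exact excess in the limit of many PMFs with a common large entropy bound (Theorem~\ref{thm:sharp}).
\smallbreak
\noindent$\bullet$ \textbf{Orders at most one.} For $0<\alpha\le1$, the Tsallis subadditivity of~\cite{ys} is exactly optimal for all $h_1,\dots,h_m$ (Theorem~\ref{thm:low}). Thus no bound independent of $m$ exists for these orders.
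\smallbreak
\noindent$\bullet$ \textbf{A converse to supermodularity.} For $1<\alpha<\infty$, the gap in~\eqref{eq:old} for a pair $\bp,\bq$ is at least $H_\infty(\bp\vee\bq)-c_\alpha$. Both the constant and the order $\infty$ are optimal (Theorem~\ref{thm:converse}).
\smallbreak
We take from~\cite{ys} the idea of writing power sums as integrals along Lorenz curves and their pointwise minimum. We also view the size of a mass as a function of cumulative probability, as in the information-spectrum and profile methods of Shkel and Yadav~\cite{sy} and Compton et al.~\cite{compton}. Our examples consist of one large mass followed by equal masses, a shape familiar from other entropy comparisons~\cite{sakai}. The main new tool is Lemma~\ref{lem:envelope}. It gives one curve lying below the Lorenz curves of all PMFs with a given entropy bound, and it controls the effect of one further PMF of larger entropy.

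\section{Notations and Preliminaries}

Logarithms are natural, and $[x]_+=\max\{x,0\}$. The set of PMFs of size $n$ with non-increasing masses is $\cP_n$. We pad vectors with zeros when needed and put $\cP=\bigcup_n\cP_n$. A \emph{sub-PMF} is a finitely supported, non-increasing, nonnegative vector with sum at most one. For a sub-PMF $\bp$, let $S_\alpha(\bp)=\sum_kp_k^\alpha$ and $\|\bp\|_\alpha=S_\alpha(\bp)^{1/\alpha}$.

\begin{definition}[Rényi and Tsallis entropies]
For $\bp\in\cP$ and $\alpha\in(0,\infty)\setminus\{1\}$,
\[
H_\alpha(\bp)=\frac{\log S_\alpha(\bp)}{1-\alpha},\qquad T_\alpha(\bp)=\frac{S_\alpha(\bp)-1}{1-\alpha}.
\]
Both $H_1$ and $T_1$ denote Shannon entropy. Further, $H_0(\bp)$ is the logarithm of the support size and $H_\infty(\bp)=-\log p_1$.
\end{definition}

Except in Theorem~\ref{thm:low} and its proof, we assume $1<\alpha<\infty$ and write $\theta=1-1/\alpha$. Then $\|\bp\|_\alpha=e^{-\theta H_\alpha(\bp)}$ for $\bp\in\cP$.

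\begin{definition}[The constants]
For $\tau\in[0,1]$ and $x\ge0$, let
\[
\xi(\tau)=(1-\tau^{\alpha-1})^{1/\alpha},\qquad \Lambda(x)=\min_{0\le\tau\le1}\{\tau x+\xi(\tau)\}.
\]
Define
\[
\gamma_\alpha=\min_{0\le\lambda\le1}\frac{1+\lambda^\alpha}{1+\lambda},\qquad
K_\alpha=\int_0^\infty\Lambda'(x)^\alpha\,dx,\qquad
c_\alpha=\frac{\log(1/\gamma_\alpha)}{\alpha-1},\qquad
D_\alpha=\frac{\log(1/K_\alpha)}{\alpha-1}.
\]
\end{definition}

\begin{lemma}\label{lem:constants}
We have $0<c_\alpha<0.28$. If $\alpha\ge2$, then $\Lambda(x)=\min\{x,1\}$ and $D_\alpha=0$. If $1<\alpha<2$, then $D_\alpha>0$ and
\begin{align}\label{eq:K}
K_\alpha=\frac{\alpha^2}{\alpha+1}\big(1-\xi(\tau_*)^{\alpha+1}\big)+\frac{\xi(\tau_*)}{1-\tau_*}\big(1-\alpha\tau_*^{\alpha-1}+(\alpha-1)\tau_*^\alpha\big),
\end{align}
where $\tau_*$ is the unique root in $(0,1)$ of $\tau^{\alpha-1}+(\alpha-1)\tau^{\alpha-2}=\alpha$. Moreover, $(\alpha-1)D_\alpha\to\log2$ as $\alpha\downarrow1$.
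\end{lemma}
\begin{proof}
See Appendix~\ref{app:constants}.
\end{proof}

For example, $c_2=\log\frac{1+\sqrt2}{2}\approx0.188$. For $\alpha=3/2$, we get $\tau_*=1/4$ and $K_{3/2}=\frac9{10}-\frac{2^{-2/3}}{30}$, so $D_{3/2}\approx0.258$.

We use Chebyshev's integral inequality~\cite{hlp} in the following form. If $f,g$ are bounded and non-increasing on an interval $I$, and $\nu$ is a finite measure on $I$, then
\begin{align}\label{eq:cheb}
\nu(I)\int_Ifg\,d\nu\ge\int_If\,d\nu\int_Ig\,d\nu .
\end{align}

\section{The Majorization Lattice}

\begin{definition}[Lorenz curve and majorization]
The Lorenz curve $L_\bp:[0,\infty)\to[0,1]$ of a sub-PMF $\bp$ is continuous, starts at $0$, and has slope $p_k$ on $(k-1,k)$. For $\bp,\bq\in\cP$, we write $\bp\preceq\bq$ if $L_\bp\le L_\bq$.
\end{definition}

By~\cite{cv}, the Lorenz curve of the glb $\bigwedge_i\bp_i$ agrees with $\min_iL_{\bp_i}$ at the integers. The Lorenz curve of the lub $\bp\vee\bq$ is the least concave majorant of $\max\{L_\bp,L_\bq\}$. In particular, the first mass of $\bp\vee\bq$ is $\max\{p_1,q_1\}$.

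A minimum of Lorenz curves may bend between integers, so we work with a larger class of functions.

\begin{definition}[Curve, energy and profile]
A \emph{curve} is a non-decreasing, concave, Lipschitz function $L:[0,\infty)\to[0,1]$ with $L(0)=0$. We write $L'$ for its right derivative. Its \emph{energy} is $E(L)=\int_0^\infty L'(x)^\alpha\,dx$. Its \emph{profile} is the non-increasing function $g_L$ on $[0,1]$ given by
\[
g_L(L(x))=L'(x)^{\alpha-1}\ \text{ if }L(x)<L(\infty),\qquad g_L(u)=0\ \text{ if }u\ge L(\infty).
\]
\end{definition}

The substitution $u=L(x)$ gives $E(L)=\int_0^1g_L(u)\,du$. For a sub-PMF $\bp$, we abbreviate $g_{L_\bp}$ to $g_\bp$. Thus $S_\alpha(\bp)=E(L_\bp)=\int_0^1g_\bp$.

\begin{lemma}\label{lem:curves}
Let $L$ and $M$ be curves.
\begin{enumerate}[(a)]
\item If $L\le M$, then $E(L)\le E(M)$.
\item We have $g_{\min\{L,M\}}\ge\min\{g_L,g_M\}$.
\item If $M$ is linear on $[0,1]$ and $w_k=M(k)-M(k-1)$, then
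\[
\max\Big\{\gamma_\alpha E(M),\ \int_1^\infty M'(x)^\alpha\,dx\Big\}\le\sum_{k\ge1}w_k^\alpha\le E(M).
\]
\item For nonzero sub-PMFs $\bp$ and $\bq$,
\[
E(\min\{L_\bp,L_\bq\})\ge\frac{S_\alpha(\bp)S_\alpha(\bq)}{\max\{p_1,q_1\}^{\alpha-1}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:curves}.
\end{proof}

\begin{lemma}\label{lem:envelope}
Fix $a\in(0,1]$. Put $\sigma=a^{1/\theta}$, $A=a^\alpha=\sigma^{\alpha-1}$ and $R(x)=a\Lambda(\sigma x/a)$. Let $\bq$ be a sub-PMF.
\begin{enumerate}[(a)]
\item If $S_\alpha(\bq)\ge A$, then $L_\bq\ge R$.
\item In all cases, $E(\min\{L_\bq,R\})\ge K_\alpha\,a\min\{S_\alpha(\bq),A\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:envelope}.
\end{proof}

\section{Subadditivity Property}

For $h>0$, let
\[
\varepsilon_\alpha(h)=\frac{\alpha+1}{\alpha-1}\log\frac1{1-e^{-\theta h/\alpha}},
\]
and let $\varepsilon_\alpha(0)=\infty$. This quantity decays exponentially as $h\to\infty$. Our main result is the following.

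\begin{theorem}\label{thm:main}
Let $1<\alpha<\infty$, $m\ge2$ and $h_1\ge\cdots\ge h_m\ge0$. If $\bp_1,\dots,\bp_m\in\cP_n$ satisfy $H_\alpha(\bp_i)\le h_i$, then
\begin{align}\label{eq:main}
H_\alpha\Big(\bigwedge_{i=1}^m\bp_i\Big)\le h_1+\frac{h_2}{\alpha}+D_\alpha+\min\{c_\alpha,\varepsilon_\alpha(h_2)\}.
\end{align}
The term $D_\alpha$ is zero for $\alpha\ge2$. When $m=2$, it can be omitted for every $\alpha\in(1,\infty)$.
\end{theorem}
\begin{proof}
Let $K=1$ if $m=2$, and $K=K_\alpha$ otherwise.
\smallbreak
\noindent\textbf{(The continuous bound).} We claim that if $0<b\le a\le1$, and sub-PMFs $\bq_1,\dots,\bq_m$ satisfy $\|\bq_1\|_\alpha\ge b$ and $\|\bq_i\|_\alpha\ge a$ for $i\ge2$, then
\begin{align}\label{eq:cont}
E\big(\min_iL_{\bq_i}\big)\ge Kab^\alpha.
\end{align}
Lemma~\ref{lem:envelope}(a) gives $\min_iL_{\bq_i}\ge\min\{L_{\bq_1},R\}$. Lemmas~\ref{lem:curves}(a) and~\ref{lem:envelope}(b) then give~\eqref{eq:cont} with $K=K_\alpha$. For $m=2$, let $a'\ge a$ be the larger of the two norms and $b'\ge b$ the smaller. Both first masses are at most $a'$. By Lemma~\ref{lem:curves}(d), the energy is at least $(a'b')^\alpha/(a')^{\alpha-1}\ge ab^\alpha$. This proves the claim.
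\smallbreak
\noindent\textbf{(The bound with $c_\alpha$).} Put $a=e^{-\theta h_2}$, $b=e^{-\theta h_1}$, $\bw=\bigwedge_i\bp_i$ and $M=\min_iL_{\bp_i}$. Note that
\begin{align}\label{eq:log}
\frac{\log(ab^\alpha)}{1-\alpha}=h_1+\frac{h_2}{\alpha}.
\end{align}
The curve $M$ is linear on $[0,1]$, and its increments between consecutive integers are the masses of $\bw$. Lemma~\ref{lem:curves}(c) and~\eqref{eq:cont} give $S_\alpha(\bw)\ge\gamma_\alpha Kab^\alpha$. By~\eqref{eq:log}, this is the required bound with $c_\alpha$.
\smallbreak
\noindent\textbf{(The bound with $\varepsilon_\alpha$).} We may assume that $h_2>0$. Since $K\le1$, we may also assume that $S_\alpha(\bw)<ab^\alpha$. Then $w_1\le\delta b$, where $\delta=a^{1/\alpha}<1$. Each member $\bp$ of the family has $p_1\ge w_1$, so
\[
\bp^\sharp=(p_1+p_2-w_1,\ p_3,\ p_4,\ \dots)
\]
is a sub-PMF. Merging two masses does not decrease the $\alpha$-norm, and $\|\bp\|_\alpha\ge b$. Therefore,
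\[
\|\bp^\sharp\|_\alpha\ge\|(p_1-w_1,p_2,p_3,\dots)\|_\alpha\ge\|\bp\|_\alpha-w_1\ge(1-\delta)\|\bp\|_\alpha.
\]
Moreover, $L_{\bp^\sharp}(x)\le L_\bp(x+1)-w_1$ for all $x\ge0$. Indeed, equality holds for $x\ge1$, the inequality holds at $x=0$, and both sides are affine on $[0,1]$. Hence $\min_iL_{\bp_i^\sharp}$ lies below the curve $x\mapsto M(x+1)-M(1)$. Parts (c) and (a) of Lemma~\ref{lem:curves}, followed by~\eqref{eq:cont} with $(1-\delta)a$ and $(1-\delta)b$, give
\[
S_\alpha(\bw)\ge\int_1^\infty M'(x)^\alpha\,dx\ge E\big(\min_iL_{\bp_i^\sharp}\big)\ge(1-\delta)^{\alpha+1}Kab^\alpha.
\]
Since $\delta=e^{-\theta h_2/\alpha}$, this is the required bound with $\varepsilon_\alpha(h_2)$.
\end{proof}

\begin{remark}
The bound~\eqref{eq:main} is smaller than $\sum_ih_i$ whenever $\theta h_2+h_3+\cdots+h_m>D_\alpha+c_\alpha$. Below this threshold, \eqref{eq:old} can be better. For collision entropy, Theorem~\ref{thm:main} gives $h_1+h_2/2+0.189$ for any number of PMFs. The elementary comparison $\theta H_\alpha\le H_\infty\le H_\alpha$ also gives a bound independent of $m$, namely $\frac{\alpha}{\alpha-1}h_1$. Its coefficient always exceeds the coefficient $1+1/\alpha$ that~\eqref{eq:main} gives for $h_1=h_2$.
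\end{remark}

To discuss optimality, we introduce the best bound that follows from the entropy constraints alone.

\begin{definition}
For $m\ge2$ and $h_1\ge\cdots\ge h_m\ge0$, let
\[
\Phi_\alpha(h_1,\dots,h_m)=\sup\Big\{H_\alpha\Big(\bigwedge_{i=1}^m\bp_i\Big):\ \bp_i\in\cP,\ H_\alpha(\bp_i)\le h_i\text{ for all }i\Big\}.
\]
\end{definition}

Let $\bu_k$ be the uniform PMF on $k$ points. For $a\in(0,1]$ and an integer $N\ge1$ with $(1-a)/N\le a$, let
\[
\bs_{a,N}=\Big(a,\frac{1-a}N,\dots,\frac{1-a}N\Big)\in\cP_{N+1}.
\]
As $N\to\infty$, the first $k$ masses of $\bu_k\wedge\bs_{a,N}$ converge to the increments of $j\mapsto\min\{j/k,a\}$. The other masses are at most $1/N$, so they contribute at most $N^{1-\alpha}$ to $S_\alpha$. Hence
\begin{align}\label{eq:example}
\lim_{N\to\infty}S_\alpha(\bu_k\wedge\bs_{a,N})=\frac{\lfloor ka\rfloor+(ka-\lfloor ka\rfloor)^\alpha}{k^\alpha}\le ak^{1-\alpha}.
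\end{align}

\begin{theorem}\label{thm:sharp}
Let $1<\alpha<\infty$.
\begin{enumerate}[(a)]
\item For all $m\ge2$ and $h_1\ge\cdots\ge h_m\ge0$,
\[
\Phi_\alpha(h_1,\dots,h_m)\ge\log\lfloor e^{h_1}\rfloor+\frac{h_2}\alpha.
\]
Consequently, if $\alpha\ge2$ or $m=2$, then $\Phi_\alpha=h_1+h_2/\alpha+o(1)$ as $h_2\to\infty$, uniformly in the other arguments.
\item If $\alpha\ge2$, then for each $m\ge2$ the maximum of $\Phi_\alpha(h_1,\dots,h_m)-h_1-h_2/\alpha$ is exactly $c_\alpha$.
\item If $1<\alpha<2$, then
\[
D_{\alpha,m}:=\liminf_{h\to\infty}\Big[\Phi_\alpha(\underbrace{h,\dots,h}_{m})-\Big(1+\frac1\alpha\Big)h\Big]
\]
is positive for every $m\ge3$, and $D_{\alpha,m}\to D_\alpha$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (b) use the pair in~\eqref{eq:example}. Part (c) uses a family whose Lorenz curves follow the lines that define $\Lambda$. Appendix~\ref{app:sharp} gives the details.
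\end{proof}

For orders in $(0,1]$, every member of the family matters.

\begin{theorem}\label{thm:low}
For all $m\ge2$ and $h_1\ge\cdots\ge h_m\ge0$, we have $\Phi_1(h_1,\dots,h_m)=\sum_ih_i$. For $0<\alpha<1$,
\[
\Phi_\alpha(h_1,\dots,h_m)=\frac1{1-\alpha}\log\Big(1+\sum_{i=1}^m\big(e^{(1-\alpha)h_i}-1\big)\Big).
\]
\end{theorem}
\begin{proof}
The upper bounds restate the known subadditivity of Shannon and Tsallis entropies~\cite{cv,ys}. Matching examples are constructed in Appendix~\ref{app:low}.
\end{proof}

\section{Supermodularity Property}

Denote the subadditivity gap of a pair by
\[
I_\alpha(\bp,\bq)=H_\alpha(\bp)+H_\alpha(\bq)-H_\alpha(\bp\wedge\bq).
\]
For $\alpha>1$, the subadditivity and supermodularity theorems of~\cite{ys} state that $0\le I_\alpha(\bp,\bq)\le H_\alpha(\bp\vee\bq)$. The lub also bounds the gap from below.

\begin{theorem}\label{thm:converse}
For $1<\alpha<\infty$ and all $\bp,\bq\in\cP$,
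\begin{align}\label{eq:converse}
I_\alpha(\bp,\bq)\ge H_\infty(\bp\vee\bq)-c_\alpha.
\end{align}
For every such $\alpha$, the constant $c_\alpha$ is the smallest possible. If $H_\infty$ is replaced by $H_\beta$ with $0\le\beta<\infty$, then no constant suffices.
\end{theorem}
\begin{proof}
Parts (c) and (d) of Lemma~\ref{lem:curves} give
\begin{align}\label{eq:product}
S_\alpha(\bp\wedge\bq)\ge\gamma_\alpha\frac{S_\alpha(\bp)S_\alpha(\bq)}{\max\{p_1,q_1\}^{\alpha-1}}.
\end{align}
Since $H_\infty(\bp\vee\bq)=-\log\max\{p_1,q_1\}$, this is equivalent to~\eqref{eq:converse}.
\smallbreak
\noindent\textbf{(Optimality of the constant).} Let $\lambda_*\in(0,1)$ attain the minimum defining $\gamma_\alpha$. Take $\bq=\bu_2$ and $\bp=\bs_{a,N}$ with $a=(1+\lambda_*)/2$, and let $N\to\infty$. By~\eqref{eq:example}, the left side of~\eqref{eq:product} tends to $2^{-\alpha}(1+\lambda_*^\alpha)$. The right side tends to $\gamma_\alpha a2^{1-\alpha}$, which is the same number.
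\smallbreak
\noindent\textbf{(Optimality of the order).} Rényi entropy is non-increasing in its order, so we may assume $\beta>1$. Fix $a\in(0,1)$, and take $\bq=\bu_k$ and $\bp=\bs_{a,N}$ with $N\ge k\ge1/a$. The Lorenz curve of a common upper bound is at least $a$ at $1$ and equals $1$ at $k$. By concavity it lies above that of $\bs_{a,k-1}$, which is itself a common upper bound. Thus $\bp\vee\bq=\bs_{a,k-1}$. Letting $N\to\infty$ and then $k\to\infty$, and using~\eqref{eq:example}, we get
\[
I_\alpha(\bp,\bq)\to\log\frac1a,\qquad H_\beta(\bp\vee\bq)\to\frac\beta{\beta-1}\log\frac1a.
\]
The difference of these limits is unbounded as $a\downarrow0$.
\end{proof}

\section{Applications to Minimum Entropy Coupling}

Let $H^*_\alpha(\bp_1,\dots,\bp_m)$ be the minimum of $H_\alpha(X_1,\dots,X_m)$ over all joint distributions with $X_i\sim\bp_i$. Li~\cite[Corollary 9]{li} proved that
\begin{align}\label{eq:li}
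0\le H_\alpha^*(\bp_1,\dots,\bp_m)-H_\alpha\Big(\bigwedge_{i=1}^m\bp_i\Big)\le\frac{\log(2^\alpha-1)}{\alpha-1}.
\end{align}
The right side is the Rényi entropy of the geometric distribution with parameter $1/2$. Combining~\eqref{eq:li} with Theorems~\ref{thm:main} and~\ref{thm:sharp}(a) determines the worst-case cost of a coupling up to a constant.

\begin{corollary}
Let $1<\alpha<\infty$, $m\ge2$ and $h_1\ge\cdots\ge h_m\ge0$. With the supremum taken over $\bp_i\in\cP$ such that $H_\alpha(\bp_i)\le h_i$,
\[
-\log2\le\sup H^*_\alpha(\bp_1,\dots,\bp_m)-h_1-\frac{h_2}\alpha\le D_\alpha+c_\alpha+\frac{\log(2^\alpha-1)}{\alpha-1}.
\]
\end{corollary}

For example, any finite number of PMFs with collision entropy at most $h$ can be generated as functions of one random variable with collision entropy at most $\frac32h+1.29$. The factor $\frac32$ is necessary already for two PMFs.

\section{Conclusion}

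For $1<\alpha<\infty$ and unrestricted alphabets, the largest possible entropy of the glb is $h_1+h_2/\alpha$ up to a constant depending only on $\alpha$. The best constant in the upper bound, over all families, is $c_\alpha$ for $\alpha\ge2$. In the limit $h_2\to\infty$, it is $D_\alpha$ for every $\alpha\in(1,\infty)$. For $1<\alpha<2$, we have not determined the best constant that is valid for all families at all entropy values. Our results place it in $[D_\alpha,D_\alpha+c_\alpha]$, an interval of length less than $0.28$. We have also left open the optimal bound for a fixed alphabet size.

\appendix

\subsection{Proof of Lemma~\ref{lem:constants}}\label{app:constants}
\begin{proof}
\textbf{(The constant $c_\alpha$).} Clearly $\gamma_\alpha<1$. For $\lambda\in(0,1]$, the weighted arithmetic--geometric mean inequality gives
\[
\frac{1+\lambda\cdot\lambda^{\alpha-1}}{1+\lambda}\ge\lambda^{(\alpha-1)\lambda/(1+\lambda)}.
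\]
Hence $c_\alpha\le\max_\lambda\frac{-\lambda\log\lambda}{1+\lambda}$. This maximum is below $0.28$, because $-\lambda\log\lambda-0.28\lambda\le e^{-1.28}<0.28$.
\smallbreak
\noindent\textbf{(The shape of $\Lambda$).} Let $G(\tau)=\xi(\tau)/(1-\tau)$ on $[0,1)$. This function is positive and continuous, and $G(0)=1$. On $(0,1)$, its derivative has the sign of
\[
\psi(\tau)=\alpha-\tau^{\alpha-1}-(\alpha-1)\tau^{\alpha-2}.
\]
For $\alpha\ge2$, we have $\psi\ge0$, so $G$ is non-decreasing. For $\alpha<2$, we have $\psi(0+)=-\infty$, $\psi(1)=0$ and $\psi'(\tau)=(\alpha-1)\tau^{\alpha-3}(2-\alpha-\tau)$. So $\psi$ has exactly one zero $\tau_*$ in $(0,1)$, and $G$ strictly decreases before $\tau_*$ and increases after it. In both cases $G$ has a positive minimum, and
\begin{align}\label{eq:G}
G(\rho)\le\max\{1,G(\tau)\}\qquad\text{for }0\le\rho\le\tau<1.
\end{align}
As a minimum of affine functions with slopes in $[0,1]$, the function $\Lambda$ is concave, non-decreasing and $1$-Lipschitz. The choices $\tau=1$ and $\tau=0$ give $\Lambda(x)\le\min\{x,1\}$. Since $\tau x+\xi(\tau)-x=(1-\tau)(G(\tau)-x)$ for $\tau<1$, we have $\Lambda(x)=x$ for $x\le\min G$. For $x\ge1$, treating $\tau\le1/x$ and $\tau\ge1/x$ separately gives $\Lambda(x)\ge\xi(1/x)$. Thus $\Lambda$ is a curve, and
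\begin{align}\label{eq:Lambda}
\Lambda(x)\le\min\{x,1\},\qquad\Lambda'(0)=1,\qquad\Lambda(\infty)=1.
\end{align}
Any curve with slopes at most one has energy at most one. Equality forces the curve to reach height one with slopes in $\{0,1\}$, that is, to be $\min\{x,1\}$. For $\alpha\ge2$, we have $\xi(\tau)\ge1-\tau$, so $\Lambda(x)=\min\{x,1\}$ and $K_\alpha=1$. For $\alpha<2$, the inequality $G(\tau_*)<1$ gives $\Lambda(1)\le\tau_*+\xi(\tau_*)<1$, so $K_\alpha<1$.
\smallbreak
\noindent\textbf{(The value of $K_\alpha$).} Let $\alpha<2$. For $\tau\in[0,1]$, put
\[
\check\xi(\tau)=\sup_{x\ge0}\{\Lambda(x)-\tau x\}=\int_0^\infty[\Lambda'(x)-\tau]_+\,dx.
\]
Since $\xi$ is continuous and decreasing, Legendre duality shows that $\check\xi$ is its greatest convex minorant. The identity $s^\alpha=\alpha(\alpha-1)\int_0^1[s-\tau]_+\tau^{\alpha-2}d\tau$, valid for $s\in[0,1]$, gives
\begin{align}\label{eq:Kint}
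K_\alpha=\alpha(\alpha-1)\int_0^1\check\xi(\tau)\tau^{\alpha-2}\,d\tau.
\end{align}
The line $G(\tau_*)(1-\tau)$ lies below $\xi$ and touches it at $\tau_*$ and at $1$. In particular, $\xi''(\tau_*)\ge0$. Differentiating $\xi'(\tau)=-\theta\tau^{\alpha-2}(1-\tau^{\alpha-1})^{-\theta}$ shows that $\xi''$ has the sign of the decreasing function
\[
2-\alpha-\theta(\alpha-1)\frac{\tau^{\alpha-1}}{1-\tau^{\alpha-1}}.
\]
So $\xi$ is convex on $[0,\tau_*]$. It follows that $\check\xi$ equals $\xi$ on $[0,\tau_*]$ and equals the line on $[\tau_*,1]$. Integrating these two pieces in~\eqref{eq:Kint} gives~\eqref{eq:K}.

Finally, $\check\xi\le\xi$ and~\eqref{eq:Kint} give $K_\alpha\le\alpha^2/(\alpha+1)$. At a point $x>0$ where $\Lambda$ is differentiable, a minimizing $\tau$ satisfies $\Lambda'(x)=\tau$ and $\Lambda(x)\ge\xi(\tau)$. Hence $\Lambda'(x)^{\alpha-1}\ge1-\Lambda(x)^\alpha$, and $K_\alpha\ge\int_0^1(1-u^\alpha)\,du=\alpha/(\alpha+1)$. Therefore $K_\alpha\to1/2$ as $\alpha\downarrow1$.
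\end{proof}

\subsection{Proof of Lemma~\ref{lem:curves}}\label{app:curves}
\begin{proof}
\textbf{(a).} For each $y>0$, the set $\{x:L'(x)^{\alpha-1}>y\}$ is a bounded initial interval. Since $L\le M$, the integral of $L'$ over it is at most that of $M'$. Integrating over $y$ and applying Hölder's inequality gives
\[
E(L)\le\int_0^\infty L'(x)^{\alpha-1}M'(x)\,dx\le E(L)^\theta E(M)^{1/\alpha}.
\]
The claim follows because $E(L)$ is finite.
\smallbreak
\noindent\textbf{(b).} Both sides vanish at $u\ge\min\{L(\infty),M(\infty)\}$. For smaller $u$, let $x$ be the point where $\min\{L,M\}$ equals $u$. The right derivative of the minimum at $x$ is that of one of the two curves taking the value $u$ there. So $g_{\min\{L,M\}}(u)$ equals $g_L(u)$ or $g_M(u)$.
\smallbreak
\noindent\textbf{(c).} The upper bound is Jensen's inequality on each unit interval. The lower bound by the integral holds because $M'\le w_k$ on $[k,k+1]$.

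For the remaining bound, let $s_k$ be the left derivative of $M$ at $k$, so that $s_1=w_1$. Fix $k\ge2$ and put $d_k=s_{k-1}^\alpha-s_k^\alpha\ge0$. On $(k-1,k)$ we have $s_k\le M'\le s_{k-1}$. Thus $w_k=\lambda s_{k-1}+(1-\lambda)s_k$ for some $\lambda\in[0,1]$. Convexity of $s\mapsto s^\alpha$ gives
\[
\int_{k-1}^kM'(x)^\alpha\,dx\le s_k^\alpha+\lambda d_k,\qquad w_k^\alpha\ge s_k^\alpha+\lambda^\alpha d_k.
\]
The first inequality bounds $s^\alpha$ by its chord. The second compares its increments over $[s_k,w_k]$ and $[\lambda s_k,\lambda s_{k-1}]$, which have equal length. By definition, $\gamma_\alpha\le1$ and $\gamma_\alpha\lambda-\lambda^\alpha\le1-\gamma_\alpha$. Hence
\[
\gamma_\alpha\int_{k-1}^kM'(x)^\alpha\,dx-w_k^\alpha\le(1-\gamma_\alpha)d_k.
\]
The right sides, summed over $k\ge2$, total at most $(1-\gamma_\alpha)s_1^\alpha$. For $k=1$, the left side equals $-(1-\gamma_\alpha)s_1^\alpha$. Summing over all $k$ gives $\gamma_\alpha E(M)\le\sum_kw_k^\alpha$.
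\smallbreak
\noindent\textbf{(d).} Both profiles are at most $v=\max\{p_1,q_1\}^{\alpha-1}$, so $\min\{g_\bp,g_\bq\}\ge g_\bp g_\bq/v$. Integrate over $[0,1]$, and apply part (b) and~\eqref{eq:cheb}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}
\begin{proof}
By~\eqref{eq:Lambda}, $R$ is a curve with $R'(0)=\sigma$ and $R(\infty)=a$. Thus $g_R\le A$, and $g_R$ vanishes on $[a,1]$. A change of variables gives $E(R)=K_\alpha aA$. For $0\le t<\sigma$, put
\[
X_\bq(t)=\sum_k[q_k-t]_+,\qquad X_R(t)=\int_0^\infty[R'(x)-t]_+\,dx=\sup_{x\ge0}\{R(x)-tx\}>0.
\]
If $t=L_\bq'(x)$, then $L_\bq(x)=X_\bq(t)+tx$.
\smallbreak
\noindent\textbf{(An estimate for the large masses).} Suppose that $q_1\ge\sigma>t\ge0$, and let $z=t^{\alpha-1}$. We show that
\begin{align}\label{eq:head}
\int_0^1[g_\bq(u)-z]_+\,du\le(A-z)\Big(\frac{X_\bq(t)}{X_R(t)}\Big)^\alpha.
\end{align}
The left side equals $\sum_k\varphi([q_k-t]_+)$, where $\varphi(y)=(y+t)^\alpha-(y+t)z$. The function $\varphi$ is convex and vanishes at $0$, so it is superadditive. With $X=X_\bq(t)$ and $\rho=t/(X+t)$, the sum is therefore at most
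\[
\varphi(X)=(X+t)^\alpha(1-\rho^{\alpha-1})=X^\alpha G(\rho)^\alpha,
\]
where $G$ is the function from Appendix~\ref{app:constants}. Let $\tau=t/\sigma$. Since $X+t\ge q_1\ge\sigma$, we have $\rho\le\tau$. The bounds $\Lambda(x)\le\tau x+\xi(\tau)$ and $\Lambda(x)\le\min\{x,1\}$, together with~\eqref{eq:G}, give
\[
X_R(t)\le a\min\{\xi(\tau),1-\tau\}=\frac{a\,\xi(\tau)}{\max\{1,G(\tau)\}}\le\frac{a\,\xi(\tau)}{G(\rho)}.
\]
As $a^\alpha\xi(\tau)^\alpha=A-z$, this proves~\eqref{eq:head}.
\smallbreak
\noindent\textbf{(Proof of (a)).} From $q_1^{\alpha-1}\ge S_\alpha(\bq)\ge A$, we get $q_1\ge\sigma$. Fix $x\ge0$ and let $t=L_\bq'(x)$. If $t\ge\sigma$, then $L_\bq(x)\ge\sigma x\ge R(x)$. If $t<\sigma$, the left side of~\eqref{eq:head} is at least $S_\alpha(\bq)-z\ge A-z>0$. Hence $X_\bq(t)\ge X_R(t)$, and $L_\bq(x)\ge X_R(t)+tx\ge R(x)$.
\smallbreak
\noindent\textbf{(Proof of (b)).} If $L_\bq\ge R$, the claim follows from $E(R)=K_\alpha aA$. Otherwise, part (a) gives $S_\alpha(\bq)<A$, and so $q_1\le a$. Define
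\[
x_0=\inf\{x:L_\bq(x)<R(x)\},\qquad u_0=L_\bq(x_0)=R(x_0),\qquad t=L_\bq'(x_0),\qquad z=t^{\alpha-1}.
\]
The curve $L_\bq$ is affine just to the right of $x_0$, and it is below the concave curve $R$ at points arbitrarily close to $x_0$ on that side. Hence $t<R'(x_0)\le\sigma$. In particular, $u_0<a\le1$ and $z<A$.

On $[u_0,1]$ we have $g_\bq\le z$, so $\int_{u_0}^1g_\bq=rz(1-u_0)$ for some $r\in[0,1]$. If $z>0$, then $\min\{g_\bq,g_R\}\ge(g_\bq/z)\min\{z,g_R\}$ on this interval. Both factors are non-increasing, so~\eqref{eq:cheb} gives
\begin{align}\label{eq:tail}
\int_{u_0}^1\min\{g_\bq,g_R\}\ge r\int_{u_0}^1\min\{z,g_R\}.
\end{align}
For $z=0$, this inequality is trivial. Now put
\begin{align*}
E_0&=\int_0^{u_0}g_R,& E_1&=E_0+\int_{u_0}^1\min\{z,g_R\},\\
B_0&=\int_0^{u_0}g_\bq,& B_1&=B_0+z(1-u_0).
\end{align*}
The curve $\min\{L_\bq,R\}$ equals $R$ on $[0,x_0]$. By Lemma~\ref{lem:curves}(b), \eqref{eq:tail} and the definition of $r$,
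\[
E(\min\{L_\bq,R\})\ge(1-r)E_0+rE_1,\qquad S_\alpha(\bq)=(1-r)B_0+rB_1.
\]
It therefore suffices to prove $E_j\ge K_\alpha aB_j$ for $j=0,1$.
\smallbreak
\noindent\emph{The case $j=0$.} The profile $g_R$ is non-increasing and vanishes beyond $a$. Hence $E_0\ge(u_0/a)E(R)=K_\alpha u_0A$. Also, $B_0\le u_0q_1^{\alpha-1}\le u_0A/a$. So $E_0\ge K_\alpha aB_0$.
\smallbreak
\noindent\emph{The case $j=1$.} Consider the measure $d\nu=(R'(x)-t)\,dx$ on the initial interval $J=\{x:R'(x)>t\}$, which contains $[0,x_0]$. We have $\nu(J)=X_R(t)$ and $\nu([0,x_0])=u_0-tx_0=X_\bq(t)$. Thus $\eta=X_\bq(t)/X_R(t)$ lies in $[0,1]$.

If $x_0>0$, then $q_1\ge R'(0)=\sigma$, so~\eqref{eq:head} applies. If $x_0=0$, then $t=q_1$, and both sides of~\eqref{eq:head} vanish. In either case,
\begin{align}\label{eq:B1}
B_1=z+\int_0^1[g_\bq-z]_+\le z+(A-z)\eta^\alpha\le A-(1-\eta)(A-z).
\end{align}

To bound $E_1$, let $\omega(s)=(s^\alpha-sz)/(s-t)$ for $s>t$. This is a difference quotient of a convex function that vanishes at $t$, so it is non-decreasing. Hence $\omega(R'(x))$ is bounded and non-increasing on $J$. The final segment $J\cap(x_0,\infty)$ carries the fraction $1-\eta$ of the measure $\nu$. It therefore carries at most this fraction of the integral of $\omega(R')$. Substituting $u=R(x)$, we obtain
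\[
\int_{u_0}^1[g_R-z]_+\,du=\int_{J\cap(x_0,\infty)}\omega(R')\,d\nu\le(1-\eta)\int_J\omega(R')\,d\nu=(1-\eta)\int_0^1[g_R-z]_+\,du.
\]
Since $0\le g_R\le A$, we have $[g_R-z]_+\le(1-z/A)g_R$. The last integral is thus at most $K_\alpha a(A-z)$. By~\eqref{eq:B1},
\[
E_1=E(R)-\int_{u_0}^1[g_R-z]_+\ge K_\alpha a\big(A-(1-\eta)(A-z)\big)\ge K_\alpha aB_1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
A deterministic PMF has entropy zero, and adding it to a family does not change the glb. A lower bound for one family size therefore holds for all larger sizes.
\smallbreak
\noindent\textbf{(a).} Let $k=\lfloor e^{h_1}\rfloor$ and $a=e^{-\theta h_2}$. Then $H_\alpha(\bu_k)\le h_1$. Also $H_\alpha(\bs_{a,N})\le h_2$, because $\|\bs_{a,N}\|_\alpha\ge a$. By~\eqref{eq:example}, $\Phi_\alpha\ge\log k+h_2/\alpha$. The asymptotic statement follows from this bound, $h_1\ge h_2$ and Theorem~\ref{thm:main}.
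\smallbreak
\noindent\textbf{(b).} The derivative of $(1+\lambda^\alpha)/(1+\lambda)$ has the sign of $f_\alpha(\lambda)-1$, where $f_\alpha(\lambda)=\lambda^{\alpha-1}(\alpha+(\alpha-1)\lambda)$ increases in $\lambda$. At $\lambda_0=\sqrt2-1$, we have $f_2(\lambda_0)=1$. For $\alpha\ge2$,
\[
\frac{\partial}{\partial\alpha}\log f_\alpha(\lambda_0)\le\log\lambda_0+\frac{1+\lambda_0}{2+\lambda_0}<0.
\]
So $f_\alpha(\lambda_0)\le1$, and the minimizer $\lambda_*$ satisfies $1+\lambda_*\ge\sqrt2\ge2^{1/\alpha}$.

Take $a=(1+\lambda_*)/2$, $h_1=\log2$ and $h_2=\theta^{-1}\log(1/a)$. Since $a\ge2^{-\theta}$, we have $h_2\le h_1$. The PMFs $\bu_2$ and $\bs_{a,N}$ meet these entropy constraints. With $k=2$, the limit in~\eqref{eq:example} is $\gamma_\alpha a2^{1-\alpha}$. Hence $\Phi_\alpha\ge h_1+h_2/\alpha+c_\alpha$, which matches Theorem~\ref{thm:main}.
\smallbreak
\noindent\textbf{(c).} Let $F\subset[0,1]$ have $m$ elements, including $0$ and $1$, and consider the curve $\Lambda_F(x)=\min_{\tau\in F}\{\tau x+\xi(\tau)\}$. Put $\sigma=e^{-h}$ and $a=\sigma^\theta$, with $h$ so large that $a+2\sigma<1$.

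Let $\bp_0=\bs_{a,N}$. For $\tau\in F\setminus\{0\}$, let $\bp_\tau$ have first mass $a\xi(\tau)+\tau\sigma$, then as many masses $\tau\sigma$ as fit, and then the remainder. The masses in the middle group sum to at least $1-a-2\sigma$. For every $\tau\in F$, including $\tau=0$,
\[
S_\alpha(\bp_\tau)\ge a^\alpha(1-\tau^{\alpha-1})+(1-a-2\sigma)(\tau\sigma)^{\alpha-1}\ge(1-a-2\sigma)\sigma^{\alpha-1}.
\]
Thus all the entropies are at most $h'=h-\log(1-a-2\sigma)/(\alpha-1)$.

Let $R_F(x)=a\Lambda_F(\sigma x/a)$ and $U(x)=(1-a)\min\{x/N,1\}$. We have $L_{\bp_\tau}(x)\le a\xi(\tau)+\tau\sigma x$ for $\tau>0$, and $L_{\bp_0}\le a+U$. So $\min_\tau L_{\bp_\tau}$ lies below the curve $R_F+U$. Parts (c) and (a) of Lemma~\ref{lem:curves} and Minkowski's inequality give
\[
\Big\|\bigwedge_{\tau\in F}\bp_\tau\Big\|_\alpha\le E(R_F)^{1/\alpha}+E(U)^{1/\alpha}\le\big(a\sigma^{\alpha-1}E(\Lambda_F)\big)^{1/\alpha}+N^{-\theta}.
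\]
Letting $N\to\infty$, we get
\[
\Phi_\alpha(h',\dots,h')\ge\Big(1+\frac1\alpha\Big)h+\frac{\log(1/E(\Lambda_F))}{\alpha-1}.
\]
The number $h'$ depends continuously on $h$, and $h'-h\to0$ as $h\to\infty$. In particular, $h'$ takes all large values. Together with Theorem~\ref{thm:main}, this yields
\begin{align}\label{eq:Dm}
\frac{\log(1/E(\Lambda_F))}{\alpha-1}\le D_{\alpha,m}\le D_\alpha.
\end{align}

For $F=\{0,\tau_*,1\}$, the curve $\Lambda_F$ has slopes at most one and $\Lambda_F(1)<1$. As in Appendix~\ref{app:constants}, this gives $E(\Lambda_F)<1$. So $D_{\alpha,m}>0$ for $m\ge3$.

Finally, let $F$ be the uniform grid with $m$ points, and let $m\to\infty$. Then $\Lambda_F\to\Lambda$ pointwise. By concavity, $\Lambda_F'\to\Lambda'$ almost everywhere, and all these derivatives lie in $[0,1]$. Every curve $L$ satisfies $L'(y)\le1/y$, and hence $\int_y^\infty L'(x)^\alpha dx\le y^{1-\alpha}$. Bounded convergence on $[0,y]$, followed by $y\to\infty$, gives $E(\Lambda_F)\to K_\alpha$. By~\eqref{eq:Dm}, $D_{\alpha,m}\to D_\alpha$.
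\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
\begin{proof}
Let $0<\alpha\le1$. We have $T_1=H_1$, and $T_\alpha=(e^{(1-\alpha)H_\alpha}-1)/(1-\alpha)$ for $\alpha<1$. The theorem is thus equivalent to
\[
\sup\Big\{T_\alpha\Big(\bigwedge_i\bp_i\Big):\ \bp_i\in\cP,\ T_\alpha(\bp_i)\le t_i\Big\}=\sum_it_i\qquad\text{for all }t_1,\dots,t_m\ge0.
\]
The upper bound follows by iterating $T_\alpha(\bp\wedge\bq)\le T_\alpha(\bp)+T_\alpha(\bq)$, which is~\cite[Theorem 2]{ys}.

For the lower bound, fix $t>0$ and a PMF $\bw$ with support size $k$. Define $\delta=\delta_N$ by $\delta^\alpha N^{1-\alpha}=(1-\alpha)t$ if $\alpha<1$, and by $\delta\log N=t$ if $\alpha=1$. As $N\to\infty$, we have $\delta\to0$ and $T_\alpha(\bs_{1-\delta,N})\to t$. For large $N$ we have $\delta<w_k$, and then
\[
\bw\wedge\bs_{1-\delta,N}=\Big(w_1,\dots,w_{k-1},\ w_k-\delta+\frac{(k-1)\delta}N,\ \underbrace{\frac\delta N,\dots,\frac\delta N}_{N+1-k}\Big).
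\]
The first $k$ masses converge to those of $\bw$. If $\alpha<1$, the others contribute $(1-\alpha)t+o(1)$ to $S_\alpha$. If $\alpha=1$, they contribute $t+o(1)$ to the Shannon entropy. In both cases, $T_\alpha(\bw\wedge\bs_{1-\delta,N})\to T_\alpha(\bw)+t$.

Now choose $\bp_1,\dots,\bp_m$ in turn. Let $\bw$ be the glb of the PMFs already chosen, starting from the deterministic PMF. If $t_i=0$, take $\bp_i$ deterministic. Otherwise, take $\bp_i=\bs_{1-\delta,N}$ with $t$ slightly below $t_i$ and $N$ large. Then $T_\alpha(\bp_i)\le t_i$, and the Tsallis entropy of the glb grows by an amount arbitrarily close to $t_i$. The supremum is therefore $\sum_it_i$.
\end{proof}

\end{document}
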